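# On Zadeh's pivot rule for deterministic and discounted Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bounds of Friedmann, of Disser and Hopp, and of Disser, Friedmann and Hopp for Zadeh's pivot rule use Markov decision processes (MDPs) with exponentially small transition probabilities, together with tie-breaking rules designed for the instance. We show that both can be avoided: with least-index tie-breaking, Zadeh's rule can take $2^{\Omega(m)}$ iterations on a *deterministic* MDP with $m$ actions. We also determine, up to a logarithmic factor, how large such a lower bound can be for a given discount factor $\gamma$. Let $H=1/(1-\gamma)$. Under every tie-breaking rule, Zadeh's rule terminates after $O(m^2H\log H)$ iterations for $H\ge2$. For all $H$ between an absolute constant and $2^{c_0m}$, where $c_0>0$ is another constant, we construct MDPs that require $\Omega(m^2H)$ iterations and deterministic MDPs that require $\Omega(m^2H/\log H)$ iterations, both with least-index tie-breaking.

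## 1 Introduction

The running time of the Simplex method depends on its *pivot rule*, which selects the improving variable that enters the basis. Zadeh's LEAST-ENTERED rule [12] selects a variable that has entered least often so far. A bad instance for this rule must therefore keep the algorithm busy for a long time while using the improving variables evenly.

Friedmann [5] obtained a subexponential lower bound by simulating a binary counter with the Policy Iteration Algorithm on an MDP. Disser and Hopp [3] repaired his analysis. They showed that his counter cannot be updated level by level in a fixed order without violating the pivot rule, and they asked for a lower bound with a natural tie-breaking rule. Disser, Friedmann and Hopp [2] later gave an exponential bound, again with a specially designed tie-breaking rule. Thomas [10] obtained an exponential bound with a fixed tie-breaking list, but for abstract cubes that are not known to come from linear programs.

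The MDPs in [2, 3, 5] depend on cycles through randomization vertices that are left with exponentially small probability. They do not cover the two classes of MDPs on which Dantzig's rule is known to be strongly polynomial, namely deterministic MDPs [7] and MDPs with a fixed discount factor [9, 11]. Zhong and Ye [13] recently proved that Howard's rule, which switches all states simultaneously, is exponential on the first class.

***Our contribution.*** We determine the behavior of Zadeh's rule on both classes. Let $m$ be the number of actions and $H=1/(1-\gamma)$.

We first prove that the rule takes $O(m^2H\log H)$ iterations for $H\ge 2$, however ties are broken. It is thus strongly polynomial for a fixed discount factor, and a superpolynomial lower bound requires a superpolynomial $H$.

Our main result is a construction that nearly attains this bound. For absolute constants $H_0,c_0>0$ and all $H_0\le H\le2^{c_0m}$, it forces $\Omega(m^2H)$ iterations, and $\Omega(m^2H/\log H)$ iterations on deterministic MDPs. In particular, Zadeh's rule is exponential in $m$ on deterministic MDPs, whose linear programs have at most two nonzero entries per column. The exponential bound also holds for gain–bias policy iteration under the average criterion. For the number of iterations needed to reduce the optimality gap by a factor $\varepsilon$, we obtain the tight bound $\Theta(mH\log(1/\varepsilon))$, for $H$ as above and $2^{-c_0m}\le\varepsilon\le2^{-10}$.

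All our lower bounds break ties by least index, with the numbering of the actions being part of the instance. Some choice of tie-breaking is necessary, since every MDP admits a tie-breaking rule with linearly many iterations (see [2, Section 1]).

The construction builds on several earlier ideas. Gadgets that take turns in order to balance the occurrence records are due to Friedmann [5]. Fearnley and Savani [4] iterate a Boolean circuit inside an MDP using two copies of it, and Zhong and Ye [13] store a counter on two cycles that are rebuilt alternately. Our gates imitate dynamic logic in hardware, and our counters use a standard redundant number representation. The new ingredient is a deterministic clock whose edges are each applied exactly once per round, and which keeps working while the values shrink through $\Omega(m)$ binary orders of magnitude.

***Outline.*** Section 2 fixes notation, and Section 3 gives the upper bound. Section 4 turns a counter into an MDP, and Section 5 describes the run of Zadeh's rule on it. Section 6 supplies two counters and derives the lower bounds. All proofs are in Appendix A.

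## 2 Preliminaries

### 2.1 Policy iteration

An MDP has $n$ states and $m$ actions. Each action $a$ belongs to one state and has a cost $c(a)$ and a distribution $P(a,\cdot)$ over the states. An action at $v$ that leads to $w$ with certainty is an *edge* $(v,w)$, with *tail* $v$ and *head* $w$. Parallel edges are allowed. The MDP is *deterministic* if all actions are edges. An action of cost zero is *free*.

Fix $\gamma\in(0,1)$ and let $H:=1/(1-\gamma)$. A policy $\sigma$ chooses one action per state. The *loss* $L_\sigma(v)$ is the expected discounted cost of the walk from $v$. An action $a$ at $v$ *offers*
$$Q_\sigma(a):=c(a)+\gamma\sum_wP(a,w)L_\sigma(w).$$
It is an *improving switch* if its *advantage* $L_\sigma(v)-Q_\sigma(a)$ is positive. Applying an improving switch $a$ increases no loss and reduces the loss of $v$ to at most $Q_\sigma(a)$. A policy without improving switches has the optimal losses $L^*$ [8]. We write $\operatorname{gap}(\sigma):=\max_v(L_\sigma(v)-L^*(v))$, and we drop the subscript $\sigma$ for the current policy.

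Applying one improving switch per iteration is exactly the Simplex method on the nondegenerate linear program
$$\min\Big\{\sum_ac(a)\xi_a:\ \sum_{a\text{ at }v}\xi_a-\gamma\sum_aP(a,v)\xi_a=1\text{ for all }v,\ \ \xi\ge0\Big\},$$
see [11]. The *occurrence record* of an action is the number of times it has been applied as a switch. The LEAST-ENTERED rule applies an improving switch with minimum record. With *least-index tie-breaking*, the actions are numbered once, and the rule minimizes the pair (record, index) lexicographically.

### 2.2 Registers and programs

We describe counters independently of the MDP that will run them.

**Definition 2.1.** A *register* is an acyclic directed multigraph with a *root* and a *terminal*, in which every vertex lies on a root–terminal path. Each non-terminal vertex is one of the following:

- a *selector*, whose outgoing edges are called *options* and have nonnegative costs;
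- a *randomization vertex*, whose outgoing edges are free and carry a probability distribution.

All root–terminal paths contain the same number $s\ge1$ of selectors and the same number $s'$ of randomization vertices. The *length* of the register is $\ell:=3s+s'+1\ge4$, and its set of options is $\mathcal O$.

A *setting* $\pi\subseteq\mathcal O$ contains exactly one option of each selector. A path *follows* $\pi$ if all options on it belong to $\pi$. We write $x(\pi)$ for the expected undiscounted cost of the random root–terminal path that follows $\pi$. A *rule* consists of a nonempty set of options, its *premises*, and one option, its *conclusion*. Throughout, let
$$\eta:=\ell/H,\qquad K:=10^7.$$
We make no attempt to optimize constants.

**Definition 2.2.** A *program* consists of a register, a set of rules, and settings $\pi_0,\dots,\pi_T$ with $T\ge2$ and $x_t:=x(\pi_t)>0$, such that:

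- **(P1)** For $t\ge1$, the set $\pi_t$ consists of the conclusions of the rules whose premises all lie in $\pi_{t-1}$.
- **(P2)** Every path that follows $\pi_t$, from any vertex, costs at most $2x_t$.
- **(P3)** For $t\ge1$, we have $\frac12x_{t-1}\le x_t\le(1-K\eta)x_{t-1}$.

Its *size* is the total number of vertices, options and premises of all rules, plus $\log_2(x_0/x_T)$.

Note that (P3) implies $\eta\le1/(2K)$, and that a program remains a program when $\gamma$ is increased.

## 3 Upper bound

In this section, we bound the number of iterations for arbitrary tie-breaking. The main observation is that the largest occurrence record grows by at most one while the algorithm makes the progress of one step of value iteration. Counting in such stages goes back to Cunningham's analysis of stalling [1].

**Lemma 3.1.** *Under any tie-breaking rule and for every integer $k\ge0$, the* LEAST-ENTERED *rule reduces the gap to at most $\gamma^k$ times its initial value within $mk$ iterations.*

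Combining these stages with the action elimination argument of Ye [11], as refined in [6, 9], gives the following bound.

**Theorem 3.2.** *Under any tie-breaking rule, the* LEAST-ENTERED *rule terminates within $m(m-n)\lceil H\ln H\rceil$ iterations.*

## 4 Lower bound construction

In this section, we fix a program and turn it into an MDP $G$. The process has two identical *sides*, numbered 0 and 1. Each side contains a copy of the register that can be closed into a loop. While one side keeps its loop closed with setting $\pi_{t-1}$, the other opens its loop, computes $\pi_t$, and closes the loop again. By (P3), the new loop is so much better than the old one that the sides can then exchange roles.

### 4.1 States and actions

We use the constants
$$z_d:=5+1100(d-1)\quad(1\le d\le5),\qquad U:=z_5,\qquad J:=U+67.$$
We describe one side and mark states of the other side by a prime.

The side contains all vertices of the register. We denote the root by $r$ and call the terminal the *hub* $h$. A randomization vertex has a single free action with the given distribution.

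The side also contains an *anchor* $y=y_0$ and a *line* $y_1,\dots,y_{J\ell-1}$, where the only action of $y_j$ is a free edge to $y_{j-1}$. We abbreviate
$$v\uparrow z:=(v,y'_{z\ell-1}),\qquad v\downarrow z:=(v,y_{z\ell-1}).$$
These edges are free, so they offer $\gamma^{z\ell}L(y')$ and $\gamma^{z\ell}L(y)$, respectively.

Finally, the side contains the *nodes* of a circuit with five layers.

- Layer 0 has a *reader* $\rho_o$ for each option $o$.
- Layer 1 has a gate for each option $o$, with input $\rho_o$.
- Layer 2 has a gate for each rule. Its inputs are the layer 1 gates of the premises.
- Layer 3 has a gate for each option $o$. Its inputs are the layer 2 gates of the rules with conclusion $o$.
- Layer 4 has an *output gate* $g_o$ for each option $o$. Its input is the layer 3 gate of $o$.

A gate is *true* if none of its inputs is true. If the true readers are those of $\pi_{t-1}$, then the true output gates are those of $\pi_t$, by (P1). Every gate $g$ comes with an additional state $w_g$, its *carrier*. We write $w_o$ for the carrier of $g_o$.

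Table 1 lists the remaining actions. The process $G$ does not depend on $\gamma$, and its number of actions is at most a constant times the size of the program. It is deterministic if the register has no randomization vertex.

| State | Edges |
|---|---|
| hub $h$ | $h\uparrow1$; $\ h\uparrow(U+66)$; the *closing edge* $(h,r)$ |
| anchor $y$ | $y\uparrow U$; $\ y\uparrow J$; a *toll* $(y,h)$ of cost $\kappa$ for each power of two $\kappa\in[32x_T,536x_0]$ |
| selector $u$ | $u\uparrow U$; for each option $o$ of $u$, an *option edge* $(u,g_o)$ with the cost of $o$ |
| output gate $g_o$ | $g_o\uparrow3$; $\ (g_o,w_o)$; a *wire* to its input |
| its carrier $w_o$ | $w_o\uparrow z_4$; $\ (w_o,\operatorname{head}(o))$ |
| gate $g$ in layer $d\in\{1,2,3\}$ | $(g,w_g)$; $\ g\downarrow(d+1)$; a *wire* to each input |
| its carrier $w_g$ | $w_g\uparrow z_d$; $\ w_g\uparrow(z_{d+1}+1)$; $\ w_g\downarrow(d+1)$ |
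| reader $\rho_o$ | $(\rho_o,g'_o)$; $\ \rho_o\downarrow1$ |

Table 1: Edges of one side. All edges other than tolls and option edges are free.

### 4.2 Storing a setting

**Definition 4.1.** A side *stores* $\pi_t$ if the policy satisfies the following conditions on it.

- **(S1)** The hub uses the closing edge, and each $w_o$ points to $\operatorname{head}(o)$. For $o\in\pi_t$, the selector of $o$ points to $g_o$, and $g_o$ points to $w_o$.
- **(S2)** For $o\notin\pi_t$, the gate $g_o$ uses its wire. The nodes in layers 0 to 3 and their carriers use their $\downarrow$-edges.
- **(S3)** The anchor uses a toll of cost $\kappa_t\in[32x_t,536x_t]$.

In the *initial policy*, side 0 stores $\pi_0$ and side 1 stores $\pi_1$, each with the cheapest toll allowed by (S3).

Under (S1), the walk from the hub returns to it after exactly $\ell$ steps. We denote the resulting loss of the hub by $\lambda_t$. The anchor then has loss $\Lambda_t:=\kappa_t+\gamma\lambda_t$.

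**Lemma 4.2.** *For any choice of the costs $\kappa_t\in[32x_t,536x_t]$, the following hold.*

1. $\frac12x_t\le\eta\lambda_t\le\eta\Lambda_t\le2x_t$.
2. $\lambda_t\ge\gamma^{1073\ell}\Lambda_t$.
3. $\Lambda_t\le\gamma^{(J+1)\ell}\Lambda_{t-1}$ *for* $t\ge1$.

The *loop states* of a side storing $\pi_t$ are the vertices of the register, the carriers $w_o$, and the gates $g_o$ with $o\in\pi_t$. The toll makes the anchor worse than all loop states, so that none of them is attracted by the circuit.

**Lemma 4.3.** *Suppose that a side stores $\pi_t$, except that its hub may use another edge with $L(h)\le\lambda_t$. Then every loop state $v$ satisfies*
$$\gamma^\ell L(h)\le L(v)\le\gamma^{6\ell}L(y),$$
*and no wire or option edge of this side is improving.*

## 5 Improving switches

In this section, we describe the run on $G$. It begins with *transitions* $t=2,\dots,T$. In transition $t$, side $t\bmod2$ is *moving* and replaces $\pi_{t-2}$ by $\pi_t$. The other side is *resting* and stores $\pi_{t-1}$.

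### 5.1 The six phases

Table 2 arranges the edges of one side in a list. Every edge of Table 1 other than the wires and option edges occurs exactly once. Orders not specified in the table are fixed arbitrarily.

| Phase | Edges, in order |
|---|---|
| 1 (open) | $h\uparrow1$. Then, for each selector $u$ in topological order, starting at the root: $u\uparrow U$, followed for each option $o$ of $u$ by $g_o\uparrow3$, $\ w_o\uparrow z_4$, $\ (g_o,w_o)$. |
| 2 (charge) | For $d=3,2,1$ and each gate $g$ in layer $d$: $\ w_g\uparrow z_d$, $\ (g,w_g)$. |
| 3 (evaluate) | All edges $(\rho_o,g'_o)$. Then, for $d=1,2,3$ and each gate $g$ in layer $d$: $\ w_g\uparrow(z_{d+1}+1)$. |
| 4 (load) | $y\uparrow U$, $\ h\uparrow(U+66)$, the tolls by decreasing cost, $\ y\uparrow J$. Then, for each selector in reverse topological order and each of its options $o$: $\ (w_o,\operatorname{head}(o))$. |
| 5 (close) | $(h,r)$. |
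| 6 (park) | For $d=3,2,1$ and each gate $g$ in layer $d$: $\ g\downarrow(d+1)$, $\ w_g\downarrow(d+1)$. Then all edges $\rho_o\downarrow1$. |

Table 2: The list of one side.

Initially, the listed edges are *clock edges*, and the wires and option edges are *reactive*. Tolls change their type over time. Immediately after $h\uparrow(U+66)$ is applied in transition $t$, every toll of the moving side whose cost is at least
$$\theta_t:=\big(\gamma^{U\ell}-\gamma^{(U+66)\ell+1}\big)\Lambda_{t-1}$$
becomes reactive for good. We will see that these are exactly the tolls that fail to be improving at their turn. The cheapest of them has the size required by (S3), which lets the construction adapt to the shrinking losses.

An *execution* of transition $t$ applies the clock edges of the moving side in list order. After each clock edge, it applies improving reactive edges of either side, in any order, until none is left.

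**Lemma 5.1.** *No reactive edge is improving for the initial policy. If transitions $2,\dots,T$ are executed from this policy, then the following hold for each $t$, regardless of the order of the reactive switches.*

1. *Every clock edge is improving at its turn.*
2. *Reactive switches occur only on the moving side and only in Phases 3 to 5. Reactive tolls are applied only after the closing edge. No edge is applied twice in the transition.*
3. *At the end of the transition, the moving side stores $\pi_t$.*

### 5.2 Obeying the pivot rule

We number the actions as follows. The wires and option edges of both sides come first, then the list of side 0, and then the list of side 1. The remaining actions belong to states without a choice and are never improving.

With this numbering, the occurrence records enforce the list order on the clock edges, and an improving reactive edge always takes precedence over them.

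**Theorem 5.2.** *From the initial policy, the* LEAST-ENTERED *rule with least-index tie-breaking executes transitions $2,\dots,T$. Each transition takes at least $|\mathcal O|$ iterations. At the end of transition $t$, the gap is at least $x_{t-1}/(4x_0)$ times the initial gap.*

## 6 Counters and lower bounds

It remains to find long programs of small size. We use binary counters with digits in $\{0,1,2\}$, so that a decrement can be computed by short rules.

**Lemma 6.1.** *Let $k\ge2$ and $M\ge4$ be integers with $H\ge4K(3k+4)2^k$. There is a program of size $O(M+k)$ with integer costs and no randomization vertex such that $|\mathcal O|\ge M$ and $T\ge(M-2)2^{k-1}$.*

The register of this program has length $\Theta(k)$. With one randomization vertex, constant length suffices.

**Lemma 6.2.** *Let $k\ge2$ and $M\ge4$ be integers with $H\ge32K2^k$. There is a program of size $O(M+k)$ with integer costs such that $|\mathcal O|\ge M$, $T\ge(M-2)2^k$, and $x_t\ge2^{-3-t/2^k}x_0$ for all $t$.*

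Together with Theorem 5.2, these programs give our main result.

**Theorem 6.3.** *There are constants $H_0,c_0>0$ such that the following holds whenever $H_0\le H\le2^{c_0m}$. There are MDPs with at most $m$ actions and integer costs of $O(m)$ bits, each with an initial policy and a numbering, on which the* LEAST-ENTERED *rule with least-index tie-breaking behaves as follows.*

1. *On a deterministic MDP, it takes $\Omega(m^2H/\log H)$ iterations.*
2. *On a second MDP, it takes $\Omega(m^2H)$ iterations.*
3. *On the second MDP, for every $\varepsilon\in[2^{-c_0m},2^{-10}]$, it takes $\Omega(mH\log(1/\varepsilon))$ iterations to reduce the gap to $\varepsilon$ times its initial value.*

The third statement matches Lemma 3.1 up to a constant factor. By Theorem 3.2, the worst-case number of iterations is $\Theta(m^2)$ for every fixed $H\ge H_0$, even on deterministic MDPs.

At the other end of the range, we obtain an exponential bound. It extends to the average criterion, which we recall for deterministic MDPs. The *gain* $\mu_\sigma$ and *bias* $\beta_\sigma$ of a policy are defined by $L_\sigma=\mu_\sigma/(1-\gamma)+\beta_\sigma+o(1)$ as $\gamma\to1$. In gain–bias policy iteration [8], an edge $a=(v,w)$ is improving if
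$$\big(\mu_\sigma(w),\ c(a)-\mu_\sigma(w)+\beta_\sigma(w)\big)<\big(\mu_\sigma(v),\ \beta_\sigma(v)\big)$$
in the lexicographic order.

**Corollary 6.4.** *The* LEAST-ENTERED *rule with least-index tie-breaking can take $2^{\Omega(m)}$ iterations on deterministic MDPs with at most $m$ actions. This holds for the discounted criterion with a discount factor of $O(m)$ bits, and for gain–bias policy iteration.*

## 7 Conclusion

We have shown that Zadeh's rule is exponential on deterministic MDPs, with ties broken by one fixed list. The clock of our construction updates the circuit layer by layer in the same order in every round, so the obstruction found in [3] for Friedmann's process does not arise. We have also shown that a lower bound for discounted MDPs can grow at most like $m^2H\log H$, and that $m^2H$ is attained in the range of Theorem 6.3.

For exact termination, our bounds differ by a factor of $\log H$ in general and by $\log^2H$ for deterministic MDPs. We leave open whether these gaps can be closed, and whether Zadeh's rule is polynomial on deterministic MDPs when ties are broken by Dantzig's rule.

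## A Omitted proofs

### A.1 Proofs of Section 3

*Proof of Lemma 3.1.* Let $\sigma_0,\sigma_1,\dots$ be the run. Set $\tau_0:=0$, and let $\tau_{k+1}$ be the first $j\ge\tau_k$ such that
$$L_{\sigma_j}(v)\le Q_{\sigma_{\tau_k}}(a)\quad\text{for all states }v\text{ and all actions }a\text{ at }v.\tag{A.1}$$
This index exists because the final, optimal policy satisfies (A.1). Choosing for $a$ an optimal action gives
$$\operatorname{gap}(\sigma_{\tau_{k+1}})\le\gamma\operatorname{gap}(\sigma_{\tau_k}).\tag{A.2}$$

We show by induction that all records are at most $k$ at time $\tau_k$. Let $\tau_k\le j<\tau_{k+1}$, and let $v,a$ violate (A.1). Then $Q_{\sigma_j}(a)\le Q_{\sigma_{\tau_k}}(a)<L_{\sigma_j}(v)$, so $a$ is improving for $\sigma_j$. Moreover, $a$ has not been applied since time $\tau_k$, as this would have reduced the loss of $v$ to at most $Q_{\sigma_{\tau_k}}(a)$. Its record is therefore at most $k$, and so is the record of the switch selected at time $j$. Hence no record exceeds $k+1$ at time $\tau_{k+1}$.

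The records sum to the number of iterations, so $\tau_k\le mk$. The claim follows from (A.2). □

*Proof of Theorem 3.2.* For an action $a$ at $v$, let
$$d(a):=c(a)+\gamma\sum_wP(a,w)L^*(w)-L^*(v)\ge0.$$
The vector $L_\sigma-L^*$ is the loss vector of $\sigma$ for the costs $d$. Thus
$$\max_{a\in\sigma}d(a)\le\operatorname{gap}(\sigma)\le H\max_{a\in\sigma}d(a).$$
Let $k^*:=\lceil H\ln H\rceil$, so that $\gamma^{k^*}<1/H$. Suppose that $\sigma_{\tau_k}$ is not optimal, and let $a$ maximize $d$ among its actions. By (A.2), the gap is smaller than $d(a)$ from time $\tau_{k+k^*}$ on, so no policy from then on contains $a$. At most $m-n$ actions have $d(a)>0$. The run therefore ends by time $\tau_{(m-n)k^*}\le m(m-n)k^*$. □

### A.2 Proofs of Section 4

For every integer $z$ with $0\le z\le J+1=4473$, we have
$$1-z\eta\le\gamma^{z\ell}\le1-(z-1)\eta.\tag{A.3}$$
The left inequality is Bernoulli's. The right one follows from $\gamma^{z\ell}\le e^{-z\eta}\le1-z\eta+z^2\eta^2/2$ and $z^2\eta\le4473^2/(2K)<2$.

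*Proof of Lemma 4.2.* We have $\lambda_t=\alpha_t/(1-\gamma^\ell)$, where $\alpha_t\in[\gamma^\ell x_t,x_t]$ is the expected discounted cost of one pass through the loop. Since $\eta\gamma^\ell\le1-\gamma^\ell\le\eta$,
$$(1-\eta)x_t\le\eta\lambda_t\le x_t/(1-\eta).$$
Consequently $\Lambda_t-\lambda_t=\kappa_t-\lambda_t/H\ge0$, and $\eta\Lambda_t\le(536\eta+1/(1-\eta))x_t\le2x_t$. This proves the first statement.

It follows that $\kappa_t\le1072\eta\lambda_t$, so $\Lambda_t\le(1+1072\eta)\lambda_t$. Hence $\lambda_t\ge(1-1072\eta)\Lambda_t$, and (A.3) gives the second statement.

By (P3), we have $\lambda_t/\lambda_{t-1}\le(1-K\eta)/(1-\eta)\le1-(K-1)\eta$. Therefore
$$\Lambda_t\le(1+1072\eta)\big(1-(K-1)\eta\big)\Lambda_{t-1}\le\big(1-(J+1)\eta\big)\Lambda_{t-1},$$
and (A.3) gives the third statement. □

*Proof of Lemma 4.3.* The walk from a loop state $v$ reaches the hub in fewer than $\ell$ steps and pays at most $2x_t$ on the way, by (P2). Hence $\gamma^\ell L(h)\le L(v)\le L(h)+2x_t$. By (A.3) and $\eta L(h)\le2x_t$,
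$$\gamma^{6\ell}L(y)=\gamma^{6\ell}\big(\kappa_t+\gamma L(h)\big)\ge16x_t+(1-7\eta)L(h)\ge L(h)+2x_t.$$
This proves the inequalities.

A gate in layer $d\le3$ has loss $\gamma^{(d+1)\ell}L(y)$, and its wires offer the larger value $\gamma^{d\ell+1}L(y)$. The wires of the gates $g_o$ with $o\notin\pi_t$ are in use, as are the option edges of $\pi_t$. Every other wire or option edge starts at a loop state and offers at least $\gamma^{4\ell+2}L(y)>\gamma^{6\ell}L(y)$. □

### A.3 Proofs of Section 5

*Proof of Lemma 5.1.* We use induction on $t$ and maintain one additional invariant: between transitions, no reactive toll is cheaper than the toll used by its anchor. This holds initially, when no toll is reactive. Together with Lemma 4.3, the invariant shows that no reactive edge is improving at the start of a transition.

Consider transition $t$. Unprimed states belong to the moving side. The policy does not lead out of the resting side. Its losses therefore stay fixed, and its reactive edges stay non-improving. Let $\Lambda:=\Lambda_{t-1}=L(y')$.

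We say that a loss or an offer has *height* $z\in\mathbb R$ if it equals $\gamma^{z\ell}\Lambda$. The height of a state is that of its loss. We use the following facts.

- An edge is improving if and only if its offer is higher than its tail.
- A free edge offers the height of its head plus $1/\ell$, where $1/\ell\le1/4$. In particular, $v\uparrow z$ offers height $z$.
- A switch at $v$ changes only the heights of states whose walk can reach $v$.
- A non-improving edge can become improving only when its head rises. The heads of reactive edges are circuit nodes and the hub.

**Phase 1.** By Lemma 4.2, the hub starts at height at most $1073-(J+1)<0$. Thus $h\uparrow1$ is improving. After this switch, Lemma 4.3 applies with $\pi_{t-2}$. By that lemma and the invariant, no reactive edge is improving. The lemma also shows that the loop states have height at most 2 and the anchor has height at most $-5$. By (S2), all states of the moving side other than $y_1,y_2,\dots$ now have height at most 2.

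Consider the turn of an edge $u\uparrow U$, $g_o\uparrow3$ or $w_o\uparrow z_4$. Because of the topological order, the walk from its tail meets no state switched earlier in this phase, except for $h$. The tail therefore still has height at most 2, and the edge is improving. The edge $(g_o,w_o)$ raises $g_o$ from height 3 to $z_4+1/\ell$.

During these switches, the only heads of reactive edges that rise are output gates. When $g_o$ rises, its selector already has height $U>z_4+2/\ell$. No reactive edge becomes improving.

**Phase 2.** For a gate $g$ in layer $d$, both $g$ and $w_g$ have height at most 2 before their turn. The two clock edges raise $w_g$ to $z_d$ and $g$ to $z_d+1/\ell$. The wires into $g$ start in layer $d+1$, whose gates already have height $z_{d+1}+1/\ell$. They do not become improving.

**Phase 3.** Declare the readers of $\pi_{t-1}$ true and the other readers false. This determines the truth values of all gates. Let *step* $0$ consist of the reader edges, and let *step* $d\in\{1,2,3\}$ consist of the carrier edges of layer $d$, each with the ensuing reactive switches. We show that, after step $d$:

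- **(a)** The true nodes of layer $d$ have heights in $[z_{d+1}+1,\,z_{d+2}-1]$, and the false nodes have height at most $z_{d+1}$.
- **(b)** The true gates of layer $d+1$ still point to their carriers. Each false gate of that layer has applied exactly one wire and has height at most $z_{d+2}-1+1/\ell$. No other reactive switch has occurred in this step.

Consider (a) for $d=0$. By Lemmas 4.2 and 4.3, the gate $g'_o$ has height in $[6,1074]$ if $o\in\pi_{t-1}$. Otherwise it has height $4+1/\ell$. The reader edges are thus improving, and (a) holds because $z_1=5$ and $z_2=1105$.

For $d\ge1$, each clock edge raises a carrier from $z_d$ to $z_{d+1}+1$. By (b) for step $d-1$, a true gate follows its carrier to height $z_{d+1}+1+1/\ell$, while a false gate stays below $z_{d+1}$. This gives (a).

Now consider (b). The gates of layer $d+1$ begin step $d$ at height $z_{d+1}+1/\ell$. By (a), a wire offers more than this exactly when its head is true and has been raised in this step. Hence precisely the false gates apply a wire. Each does so only once, because it has a single input if $d=0$, and all its true inputs rise to the same height if $d\ge1$. Its new height is at most $z_{d+2}-1+1/\ell$.

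The reactive edges into such a gate have tails of height at least $z_{d+2}$. For $d=3$, these tails are the selectors, which have height $U=z_5$. No further reactive edge becomes improving, which proves (b).

At the end of the phase, $g_o$ points to $w_o$ if and only if $o\in\pi_t$. All circuit nodes and carriers have height less than $U$, and no $\downarrow$-edge of the moving side is in use. Switches at the anchor therefore affect only the anchor and its line until Phase 6.

**Phase 4.** The edges $y\uparrow U$ and $h\uparrow(U+66)$ have tails of height at most 2, so both are improving. Afterwards, a toll of cost $\kappa$ is improving if and only if
$$\kappa+\gamma^{(U+66)\ell+1}\Lambda<\gamma^{U\ell}\Lambda,$$
that is, if $\kappa<\theta_t$. The thresholds decrease with $t$ by Lemma 4.2. The reactive tolls are thus exactly those of cost at least $\theta_t$, and none of them is improving until the hub rises again.

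The other tolls are applied by decreasing cost, so each is improving at its turn. The anchor then has height at most $U+66+1/\ell$, so $y\uparrow J$ is improving.

Next, (A.3) and $x_t\le x_{t-1}\le2\eta\Lambda$ give
$$L(h)+2x_t\le\big(1-(U+65)\eta+4\eta\big)\Lambda\le\gamma^{(U+1)\ell}\Lambda.\tag{A.4}$$
We claim that once a selector has been processed, the walk from it follows $\pi_t$ to the hub. Assume this for the selectors processed before $u$, and let $o$ be an option of $u$. Then the walk from $\operatorname{head}(o)$ follows $\pi_t$ to the hub. By (P2) and (A.4), the edge $(w_o,\operatorname{head}(o))$ offers height at least $U+1$. It is improving, since $w_o$ has height $z_4$.

If $o\notin\pi_t$, this switch changes no other state. If $o\in\pi_t$, then $g_o$ rises with its carrier. Again by (P2) and (A.4), the option edge $(u,g_o)$ then offers height at least $U+1$, and it is applied. The rise of $u$ affects no circuit node, because the carriers of the unprocessed selectors still use their $\uparrow$-edges. This proves the claim, and there are no other reactive switches in this phase.

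**Phase 5.** By (A.3), we have $65\eta\Lambda\le\theta_t\le67\eta\Lambda$. Lemma 4.2 and (P3) yield $32x_t\le\theta_t\le268x_t$. The smallest power of two $\kappa_t\ge\theta_t$ therefore lies in $[32x_t,536x_t]$, and it is the cost of the cheapest reactive toll. With this choice, Lemma 4.2 gives
$$\lambda_t\le\Lambda_t\le\gamma^{(J+1)\ell}\Lambda.\tag{A.5}$$

The closing edge offers $\alpha_t+\gamma^\ell L(h)$. Its advantage is $(1-\gamma^\ell)(L(h)-\lambda_t)$, which is positive by (A.5). Once it is applied, (S1) holds for $\pi_t$, and $L(h)=\lambda_t$.

The heads of reactive edges that rise are the hub and the gates $g_o$ with $o\in\pi_t$. The option edges into these gates are in use, so only tolls can become improving. By (A.5), the toll of cost $\kappa_t$ offers height at least $J+1$, whereas the anchor has height $J$. The anchor thus applies reactive tolls of strictly decreasing cost and stops at cost $\kappa_t$. This establishes (S3) and the additional invariant.

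**Phase 6.** The walk from a node in layers 0 to 3 passes only through lower layers, carriers and the resting side until that node is parked. Since the layers are processed in decreasing order, the tail of each clock edge still has height less than $U$ at its turn. The edge offers height greater than $J+1$ and is improving.

At the end of the list, the side stores $\pi_t$, so by Lemma 4.3 no wire or option edge is improving. The same holds throughout the phase. Indeed, whenever the head of an unused wire or option edge rises, its tail is a loop state or an already parked gate. The tail has its final height at that time, and the offer is no higher than the final offer. The hub does not change, so no toll becomes improving. □

*Proof of Theorem 5.2.* For $R\ge1$, let *round* $R$ consist of transitions $2R$ and $2R+1$, as far as they exist. We show by induction on the iterations that the run is an initial part of an execution.

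Suppose that the next clock edge of the execution is $e$, in round $R$. Every edge that is still a clock edge was applied exactly once in each earlier round. The clock edges with smaller index than $e$ therefore have record $R$, and the others have record $R-1$. Hence $e$ minimizes (record, index) among all clock edges.

If no reactive edge is improving, then $e$ is improving by Lemma 5.1, and the rule selects it.

Otherwise, let $f$ be an improving reactive edge. Some execution continues with $f$. By Lemma 5.1, the edge $f$ has not been applied in this round and was applied at most once in each earlier round. Its record is thus at most $R-1$. Its index is smaller than that of $e$. This is immediate for wires and option edges, and if $f$ is a toll, then $e$ is the first edge of Phase 6 on the same side. Thus $f$ is preferred to every clock edge, and the rule selects a reactive edge. This completes the induction.

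Each transition applies $|\mathcal O|$ reader edges in Phase 3. Every state has a free action and all costs are nonnegative, so $L^*=0$. By Lemma 4.3 and (S2), the anchor has the largest loss on a side that stores a setting. The initial gap is therefore $\Lambda_0$. At the end of transition $t$, the resting anchor has loss $\Lambda_{t-1}$, and $\Lambda_{t-1}/\Lambda_0\ge x_{t-1}/(4x_0)$ by Lemma 4.2. □

### A.4 Proofs of Section 6

We write $[\cdot]$ for the indicator of a condition. To *decrement* digits $a_p,\dots,a_q\in\{0,1,2\}$, we set $a_{p-1}:=0$ and replace all digits simultaneously by
$$a_i^+:=a_i+2[a_i=0]-[a_{i-1}=0].$$
The new digits lie in $\{0,1,2\}$, and $a_i=0$ implies $a_i^+\ge1$. The sum telescopes to
$$\sum_{i=p}^qa_i^+2^i=\sum_{i=p}^qa_i2^i-2^p+2^{q+1}[a_q=0].\tag{A.6}$$

*Proof of Lemma 6.1.* The register consists of selectors $u_0,\dots,u_k$ in series, so $\ell=3k+4$. For each position $i\in\{0,\dots,M+k\}$ and digit $a\in\{0,1,2\}$, the selector $u_{i\bmod(k+1)}$ has an option $(i,a)$ of cost $a2^i$. Thus $|\mathcal O|=3(M+k+1)$.

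Each of our settings is given by a window $\{p,\dots,p+k\}$ and digits $a_p,\dots,a_{p+k}$ with $a_{p+k}\ge1$. It consists of the options $(i,a_i)$. Its cost $x=\sum_ia_i2^i$ lies in $[2^{p+k},2^{p+k+2})$, and (P2) is immediate.

We start with $p=M$ and all digits equal to 1, and decrement in each step. If the leading digit becomes zero, then the digit below it was zero and is now positive. In this case we also move the window down by one position and give the new lowest position the digit 0. We stop as soon as $p=0$.

By (A.6), each step reduces $x$ by $2^p$, so the process does stop, and
$$1-2^{-k}\le x_t/x_{t-1}\le1-2^{-k-2}.$$
The assumption on $H$ says that $K\eta\le2^{-k-2}$, which gives (P3). We have $2^{-2-M}<x_T/x_0<2^{2-M}$. Since $1-2^{-k}\ge4^{-1/2^k}$, it follows that $T\ge(M-2)2^{k-1}$.

For (P1), suppose that $u_j$ uses position $i$, and read the indices of selectors modulo $k+1$. Then $u_{j-1}$ uses position $i+k$ if $i=p$, and position $i-1$ otherwise. Likewise, $u_{j+1}$ uses position $i-k$ if $i=p+k$, and position $i+1$ otherwise. The options of these three selectors therefore determine the next option of $u_j$. It is $(i-k-1,0)$ if $i=p+k$ and $a_i^+=0$, and it is $(i,a_i^+)$ otherwise.

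For each $j$, we introduce one rule for each such triple that occurs in $\pi_0,\dots,\pi_{T-1}$. Each option is the middle member of at most 36 triples, so the size is $O(M+k)$. □

*Proof of Lemma 6.2.* The root is a randomization vertex. It leads to

- selectors $u_{i,1}$ and $u_{i,2}$ with probability $2^{i-k-2}$ each, for $0\le i<k$;
- a selector $u_+$ with probability $1/2$;
- a selector $u_-$ with probability $2^{-k-1}$.

There are two further selectors $v_+$ and $v_-$. Each $u_{i,j}$ has one free option to each of them, and $u_\pm$ has a single free option to $v_\pm$. The selector $v_-$ has a single free option to the terminal. The selector $v_+$ has options to the terminal of costs $2^0,\dots,2^M$. Thus $\ell=8$ and $|\mathcal O|\ge M$.

Each of our settings is given by digits $a_0,\dots,a_{k-1}$ and an exponent $p$. The selector $u_{i,j}$ chooses $v_+$ if and only if $a_i\ge j$, and $v_+$ chooses the cost $2^p$. With $N:=\sum_ia_i2^i<2^{k+1}$, the cost of the setting is
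$$x=2^{p-k-2}(2^{k+1}+N)\in[2^{p-1},2^p).$$
This gives (P2).

We start with $p=M$ and all digits equal to 1. In each step we decrement the digits. If $a_{k-1}$ was zero, we also reduce $p$ by one. We stop as soon as $p=0$.

If $a_{k-1}\ne0$, then $N$ drops by one by (A.6), and $x$ is multiplied by a factor in $[1/2,\,1-2^{-k-2}]$. If $a_{k-1}=0$, then $N$ grows by $2^k-1$, and the factor lies in $[1/2,3/4]$. Since $K\eta\le2^{-k-2}$, we obtain (P3).

Suppose that $p$ is reduced $W$ times in the first $t$ steps, and let $N_0$ be the initial value of $N$. Then
$$0\le N_0-t+2^kW<2^{k+1}.$$
The left inequality shows that $p$ eventually reaches zero. The right one gives $W<2+t/2^k$. Hence $T\ge(M-2)2^k$ and $x_t/x_0\ge2^{-W-1}\ge2^{-3-t/2^k}$. Moreover, $\log_2(x_0/x_T)\le M+1$.

For (P1), the next option of $u_{i,j}$ is determined by the at most four selectors of positions $i$ and $i-1$, which takes at most 16 rules. The next option of $v_+$ is determined by the options of $v_+$ and $u_{k-1,1}$, which takes $2M$ rules. A selector with a single option $o$ gets the rule with premise $o$ and conclusion $o$. The size is $O(M+k)$. □

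*Proof of Theorem 6.3.* For both programs, $G$ has at most $C(M+k)$ actions, where $C$ is an absolute constant. Its costs are integers of $O(M+k)$ bits. Let $c_0:=1/(4C)$ and $M:=\lfloor m/(2C)\rfloor$, and let $k$ be the largest integer allowed by the respective lemma.

Since $c_0m\ge\log_2H\ge\log_2H_0$, a sufficiently large $H_0$ ensures $k\ge2$, $M\ge4$ and $M-2\ge c_0m$. Also $k\le\log_2H\le c_0m$, so $G$ has at most $m$ actions.

By Theorem 5.2, the run has at least $(T-1)M=\Omega(m^22^k)$ iterations. We have $2^k=\Omega(H/\log H)$ in Lemma 6.1 and $2^k=\Omega(H)$ in Lemma 6.2. This proves the first two statements.

For the third, use Lemma 6.2 and let $t:=\lfloor2^{k-1}\log_2(1/\varepsilon)\rfloor$, so that $2\le t\le T$. At the end of transition $t$, the ratio of the gap to the initial gap is at least
$$2^{-5-(t-1)/2^k}>2^{-5}\sqrt\varepsilon\ge\varepsilon.$$
The gap never increases, and by this time the rule has made at least $(t-1)M=\Omega(mH\log(1/\varepsilon))$ iterations. □

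*Proof of Corollary 6.4.* For the discounted criterion, apply Theorem 6.3 with $H=2^{\lfloor c_0m\rfloor}$.

Now keep this MDP, its numbering and its initial policy, and let $\gamma\to1$. Theorem 5.2 continues to apply. There are finitely many policies, and all advantages are rational functions of $\gamma$. Their signs, and hence the run, are therefore the same for all $\gamma$ sufficiently close to 1.

The advantage of an edge $a=(v,w)$ equals
$$\frac{\mu_\sigma(v)-\mu_\sigma(w)}{1-\gamma}+\beta_\sigma(v)-\big(c(a)-\mu_\sigma(w)+\beta_\sigma(w)\big)+o(1).$$
Thus $a$ is improving in the gain–bias sense exactly when its advantage has a positive, possibly infinite, limit. Every such edge is also improving for $\gamma$ close to 1. It suffices to show that every switch applied in transitions $2,\dots,T$ has a positive limiting advantage, since gain–bias policy iteration then selects the same switches.

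Consider transition $t$, and first a switch that is neither a toll nor a closing edge. By the heights computed in the proof of Lemma 5.1, its tail has height at most $J$, and its offer is higher by at least $1/2$. Its advantage is therefore at least
$$(1-\gamma)\gamma^{J\ell}\Lambda_{t-1}\ge x_{t-1}/(4\ell).$$

For the other switches, note that $(1-\gamma^\ell)\lambda_j$ and $(1-\gamma^\ell)\Lambda_j$ both tend to $x_j$.

- The advantage of the closing edge tends to $x_{t-1}-x_t>0$.
- The advantage of the first toll in Phase 5, of cost $\kappa$, is $\gamma^{J\ell}\Lambda_{t-1}-\kappa-\gamma\lambda_t$, which tends to infinity.
- The advantage of a toll that replaces another toll is the difference of their costs.
- The advantage of the first toll in Phase 4, of cost $\kappa$, is $\theta_t-\kappa$. It tends to $(66\ell+1)x_{t-1}/\ell-\kappa\ge0$.

If the last limit were zero, then $(66\ell+1)x_{t-1}=\kappa\ell$. Since $x_{t-1}$ is an integer and $66\ell+1$ is coprime to $\ell$, the odd number $66\ell+1>1$ would divide the power of two $\kappa$. This is impossible, so all limits are positive. □
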